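# A Simpler Way from Trial & Error to Collusion in Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huck, Normann and Oechssler (1998) argue that two Cournot firms end up colluding if each repeats its last change of output when profit rose and reverses it when profit fell. This note gives a simpler proof, based on two sign rules, with no phase diagram and no classification of cycles. As noise vanishes, play on a fine grid settles within a bounded number of grid steps of a Pareto efficient outcome. With symmetric costs this holds for every small grid size, and the outcome maximizes joint profit. With asymmetric costs it holds for all small grid sizes outside a countable set at which exact profit ties occur. An example shows that this restriction, which the original statement omits, cannot simply be dropped.

JEL classification numbers: C72, L13.

## 1 Introduction

This note is about a learning rule for a firm that observes nothing but its own profit. The firm changes its output by one grid point per period. It keeps its direction after a gain and turns around after a loss. Occasionally it goes the wrong way by mistake.

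Huck, Normann and Oechssler (1998), henceforth HNO, discovered that two such firms reach the Pareto frontier of a Cournot duopoly. Their proof divides the quantity space into nine regions and tabulates 36 transitions. It then reads the possible cycles and their stability off a phase diagram.

The proof below follows a single number, the difference between the two outputs. From any state, a bounded number of mistakes suffices to steer this difference monotonically to its collusive value, after which total output adjusts by itself. The same number of mistakes cannot carry the firms away again. It is therefore unnecessary to know which other cycles exist.

The original statement needs one correction. A firm whose profit is exactly unchanged may stop moving and stay put for any length of time, a case that HNO's table does not cover. The ties that matter arise for only countably many grid sizes. I show that they are harmless with symmetric costs and can destroy convergence with asymmetric costs.

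Several ingredients are due to HNO: the equations for the limit point, the intuition that the firms first align and then move together, and the idea that noise removes other cycles. The general tool for counting mistakes is Ellison's (2000). HNO return to the process in later versions of their paper (2000, 2004a) and apply it to the prisoners' dilemma (2004b). I have not examined the proofs in those versions, and my comparisons refer to the 1998 text. Izquierdo and Izquierdo (2015) find that collusion under this rule can be very sensitive to small independent payoff perturbations.

Section 2 contains the model, the theorem and its proof. Section 3 treats the exceptional grid sizes, and Section 4 concludes.

## 2 Trial & error learning

The model is HNO's. Two firms choose outputs from $\Gamma=\{0,\delta,\dots,v\delta\}$ and earn $\Pi_i(\mathbf q)=p(Q)q_i-C_i(q_i)$, where $Q=q_1+q_2$. Inverse demand $p\ge0$ is continuous and nonincreasing. Where positive, it is twice continuously differentiable, with $p'<0$ and $p'+2Qp''<0$. Costs are twice continuously differentiable, with $C_i'>0$ and $C_i''\ge0$. Price falls to each $C_i'(0)$ at some finite output, and the monopoly outputs satisfy $p(q_i^m)>C_j'(0)$ for $j\ne i$.

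Define $\hat Q$ by $p(\hat Q)=\min_iC_i'(0)$, and let $T=\{\mathbf q\ge0:Q\le\hat Q\}$. The grid is large in the sense that $v\delta>\hat Q$. Call $p(Q)-C_i'(q_i)$ the *margin* of firm $i$.

A state is the most recent *step* $\mathbf q^{t-1}\to\mathbf q^t$. A firm that moved in this step has the *signal* $\sigma_i=\Delta\Pi_i/\Delta q_i$ and takes the direction $s_i=\operatorname{sign}\sigma_i$. If it did not move, or if $\sigma_i=0$ (a *tie*), it is *free*: it draws $s_i$ independently from $\{-1,0,1\}$, each with positive probability. With probability $\varepsilon$, independently across firms, a *mistake* replaces $s_i$ by $-s_i$. The next output is $q_i^t+\delta s_i$, truncated to the grid. A step without mistakes is *correct*.

A step is *parallel* if it is $\uparrow\uparrow$ or $\downarrow\downarrow$, and *opposite* if it is $\uparrow\downarrow$ or $\downarrow\uparrow$. The first arrow refers to firm 1. A grid size is *regular* if no parallel step has a tie.

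For $\varepsilon>0$, resting at $(0,0)$ can be reached from every state and can be repeated. So there is a single recurrent class, which is aperiodic, and a unique stationary distribution $\mu_\varepsilon$. Let $\mu$ be its limit as $\varepsilon\to0$. The support of $\mu$ is a union of *absorbing sets*, that is, recurrent classes of the process without mistakes. We use the following result on such perturbed finite Markov chains.

> **Radius–coradius theorem** (Ellison, 2000, Theorem 1). Let $\Omega$ be a union of absorbing sets. Suppose that $\Omega$ can be reached from every state with at most $M$ mistakes, while every path from $\Omega$ to an absorbing set outside $\Omega$ needs more than $M$. Then $\mu(\Omega)=1$.

As in HNO, the process *converges* to $\mathbf q$ if, for small $\delta$, the support of $\mu$ lies within $O(\delta)$ of $\mathbf q$. Constants in $O(\cdot)$ depend only on demand and costs. An outcome is *collusive* if it is Pareto efficient for the two firms.[^1]

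**Theorem 1** *All but countably many grid sizes are regular. Along the regular grid sizes, the duopoly process converges to a collusive outcome $\mathbf q^c$. If $C_1=C_2$, then $\mathbf q^c$ maximizes joint profit.*

**Proof.** *Step 1: Signals.* If a step lies in $T$ and firm $i$ moves, the mean value theorem gives

$$\sigma_i=p(Q)+kq_ip'(Q)-C_i'(q_i)\quad\text{at some point of the step.}\tag{1}$$

Here $k=2$ for a parallel step, $k=1$ if firm $i$ moves alone, and $k=0$ for an opposite step. If a step does not lie in $T$, its signals are negative, because $\sigma_i\le p(Q)-C_i'(0)$ with $Q$ the larger of the two totals.

Let $F_i=p+2q_ip'-C_i'$, the smallest of the three expressions in (1). Since $0\le q_i\le Q$, on $T$ we have

$$\frac{\partial F_i}{\partial q_i}<\frac{\partial F_i}{\partial q_j}=p'+2q_ip''<0.\tag{2}$$

A parallel step in $T$ between $\delta(m,n)$ and $\delta(m+1,n+1)$ has the signal $\int_0^1F_i(\delta(m+t),\delta(n+t))\,dt$, which is strictly decreasing in $\delta$. So each triple $(i,m,n)$ yields a tie for at most one $\delta$. This proves the first claim.

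*Step 2: The collusive outcome.* For $q_j\in[0,\hat Q]$, let $\varphi_i(q_j)$ be the least $q_i\ge0$ with $F_i\le0$. It exists because $F_i\le0$ when $Q=\hat Q$, and it is continuous by (2). A fixed point of $\varphi_1\circ\varphi_2$ gives $\mathbf q^c\in T$ with $q_i^c=\varphi_i(q_j^c)$ for both firms.

If $q_j^c=0$, then $p(q_i^c)\le C_j'(0)$. But $q_i^c=\varphi_i(0)\le q_i^m$, since $F_i$ is at most marginal profit. This contradicts $p(q_i^m)>C_j'(0)$. Hence both outputs are positive and $F_1=F_2=0$ at $\mathbf q^c$. With $\beta=-p'(Q^c)$, the margins there are

$$p(Q^c)-C_i'(q_i^c)=2\beta q_i^c>0.\tag{3}$$

Suppose $\mathbf q$ gives each firm at least $\Pi_i(\mathbf q^c)$, which exceeds $-C_i(0)$. Then $\mathbf q\in T$ and $q_1,q_2>0$. Convexity of costs and (3) give

$$\frac{\Pi_i(\mathbf q)-\Pi_i(\mathbf q^c)}{q_i}\le p(Q)-p(Q^c)+2\beta q_i^c-2\beta\frac{(q_i^c)^2}{q_i}.$$

By Cauchy–Schwarz, $\sum_i(q_i^c)^2/q_i\ge(Q^c)^2/Q$. With $R(Q)=Qp(Q)$, the right-hand sides therefore sum to at most

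$$\frac2Q\left[R(Q)-R(Q^c)-R'(Q^c)(Q-Q^c)\right].$$

This is nonpositive because $R''=2p'+Qp''<0$. So neither firm gains, and $\mathbf q^c$ is collusive.

If $C_1=C_2$, then (3) forces $q_1^c=q_2^c$. An outcome with higher joint profit would, after its output is split equally, be better for both firms. So $\mathbf q^c$ maximizes joint profit.

*Step 3: Two sign rules.* From now on $\delta$ is small. Put

$$X=Q-Q^c,\qquad Y=(q_1-q_2)-(q_1^c-q_2^c).$$

By (2) and the mean value theorem on the segment from $\mathbf q^c$, at every point of $T$

$$\operatorname{sign}F_1=-\operatorname{sign}(X+\kappa_1Y),\qquad\operatorname{sign}F_2=-\operatorname{sign}(X-\kappa_2Y)\tag{4}$$

for some $\kappa_1,\kappa_2\in[\kappa,1)$. The constant $\kappa>0$ exists by compactness. Let $K=3/\kappa$. Along a parallel step, $Y$ is fixed and $X$ varies by $2\delta$. So a parallel step ending at $(X,Y)$ obeys two rules.

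**(A)** If $|X|>|Y|+2\delta$, both signals have the sign of $-X$.

**(B)** If $Y>K\delta$, then $\sigma_1<0$ when $X\ge-\delta$, and $\sigma_2>0$ when $X\le\delta$. For $Y<-K\delta$, exchange the firms.

The rules also hold for parallel steps not in $T$, where $X>\delta$ and both signals are negative.

Call $|Y|\le K\delta$ the *band*. Let $S$ be the set of parallel steps that end in the band with $|X|\le(K+2)\delta$.

*Step 4: From every state, some path reaches $S$ with at most $M$ mistakes, where $M$ does not depend on the grid. Each mistake directly follows an opposite step whose signals differ in sign.*

Steer as follows until $S$ is reached. A free firm copies the other's direction. If both are free, they go down when $X>0$ and up otherwise. If the signals call for an opposite step, allow it only if it starts outside the band and lowers $|Y|$. Otherwise use one mistake to turn it into $\downarrow\downarrow$. By (A) and (B), no mistake is needed after a parallel step, which proves the second claim.

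Consider truncation. A firm is sent up only from $T$, so the top of the grid never binds. If $q_1=0$ and $Y\ge-K\delta$, the last step lies below $\mathbf q^c$ in both coordinates. Then $X<0$ and any signals are positive by (1) and (2), so both firms go up. The same holds if $q_2=0$ and $Y\le K\delta$. Hence in the band all further steps are parallel, and by (A) they reach $S$ with at most one mistake.

It remains to reach the band, say from $Y>K\delta$. There the only possible truncation stops firm 2 at zero during $\downarrow\downarrow$, which lowers $Y$. So $Y$ never rises. Nor does it stay constant forever: by (B), successive parallel steps approach $|X|\le\delta$, where $\downarrow\uparrow$ follows. As $Y$ cannot jump over the band, it enters it.

We count the mistakes on the way, ignoring the first two periods. Each follows steps $\mathbf a\to\mathbf b\to\mathbf c$ in which $\mathbf b\to\mathbf c$ is $\downarrow\uparrow$ with $\sigma_1>0>\sigma_2$. Since $Y$ is monotone, different mistakes have different points $\mathbf b$. The step $\mathbf a\to\mathbf b$ had $\sigma_1<0<\sigma_2$, and there are two cases.

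- It was $\downarrow\uparrow$. The four signals then say that, at the fixed price $p(b_1+b_2)$, each firm strictly prefers $b_i$ to $b_i\pm\delta$. By convexity, $b_i$ is its unique price-taking supply on $\Gamma$. Supply is nondecreasing in price and price is nonincreasing in output, so there is at most one such $\mathbf b$.
- It was parallel. Both steps have a positive signal and so lie in $T$. By (1), $F_2\ge-O(\delta)$ and $p-C_2'\le O(\delta)$ at $\mathbf b$. As $p-C_2'=F_2+2b_2|p'|$, we get $b_2=O(\delta)$ and $p(b_1+b_2)=C_2'(0)+O(\delta)$. Only a bounded number of grid points satisfy both conditions.

Thus the number of mistakes is bounded.

*Step 5: For regular $\delta$, a path from $S$ with at most $M$ mistakes stays within $O(\delta)$ of $\mathbf q^c$.*

By (3), outputs and margins are positive in a fixed neighborhood of $\mathbf q^c$. While the path is there, opposite steps have positive signals and so call for $\uparrow\uparrow$. Parallel steps have no ties. Hence no firm is ever free.

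A correct opposite step must then follow a parallel one. By (B), it lowers $|Y|$ if it starts outside the band. Therefore
$$|Y|\le r:=(K+2+2M)\delta.$$
Where $|X|>r+2\delta$, rule (A) shows that every correct step is parallel. Such a step raises $|X|$ only if it follows an opposite step, which must itself have contained a mistake. So at most $2M$ steps raise $|X|$ there, and
$$|X|\le r+(4+4M)\delta.$$
For small $\delta$ these bounds keep the path in the neighborhood, which proves the claim.

To finish, continue such a path by the steering of Step 4. No further mistake is called for, because margins remain positive. Hence every absorbing set that can be reached from $S$ with at most $M$ mistakes meets $S$.

Let $\Omega$ be the union of the absorbing sets that meet $S$. Every state reaches $\Omega$, by way of $S$, with at most $M$ mistakes. Leaving $\Omega$ for another absorbing set takes more. So $\mu(\Omega)=1$, and by Step 5, $\Omega$ lies within $O(\delta)$ of $\mathbf q^c$. ■

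**Remark 1** *With identical linear costs the two signals of an opposite step coincide, so Step 4 uses no mistakes. For small regular $\delta$, even the process without noise then ends up within $O(\delta)$ of $\mathbf q^c$ with probability one, as HNO observe in their Remark 1.*

The intuition is that the two kinds of step do separate jobs. Parallel steps change total output and leave the difference alone. When the firms disagree about such a step, it is the relatively large one that wants to contract, because a falling price hurts it more. The resulting opposite step corrects the difference and leaves total output alone. Noise is needed only where some firm's marginal cost exceeds the price.

## 3 Exceptional grid sizes

Regularity entered only in Step 5. After a tie, one firm can rest while the other climbs toward its best reply, so the process can travel far without a mistake. This section shows that such excursions do not matter for symmetric firms but can matter otherwise.

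### 3.1 Symmetric firms

**Proposition 1** *If $C_1=C_2=C$, the duopoly process converges to $\mathbf q^c$ along all grid sizes.*

**Proof.** We first confine paths to a region with positive margins, and then show that ties are transient.

Marginal profit $H_i=p+q_ip'-C'(q_i)\ge F_i$ satisfies the same inequalities as $F_i$ in (2). The fixed point argument of Step 2 gives a positive point $(l,u)$ with $F_1=H_2=0$. There $F_2<0$, so (4) yields $0<X<-Y$. Hence $l<q_i^c<u$ and $Q^c<l+u$.

Let $m>l$ solve $H_1(m,u)=0$. Since $-xp'(x+u)$ increases in $x$,

$$p(m+u)=C'(m)-mp'(m+u)\ge C'(l)-lp'(l+u)=p(l+u)+lp'(l+u)>C'(u).$$

So for a small fixed $\eta>0$, outputs and margins are positive on the polygon

$$l-\eta\le q_1,q_2\le u+\eta,\qquad Q\le m+u+\eta,$$

which has $\mathbf q^c$ in its interior. By (2) and symmetry,

$$\begin{aligned}
F_i&\ge F_1(l-\eta,u+\eta)>0&&\text{on the side }q_i=l-\eta,\\
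H_i&\le H_2(l-\eta,u+\eta)<0&&\text{on the side }q_i=u+\eta,\\
H_1,H_2&\le H_1(m,u+\eta)<0&&\text{on the side }Q=m+u+\eta.
\end{aligned}$$

These signs persist near the sides. Follow a path from $S$ with at most $M$ mistakes during a spell just beyond one side.

Beyond a side of the first kind, firm $i$ has positive signals and moves down only by mistake. Beyond a side of the second kind, its signal is positive after an opposite step and negative after any other, so it is never free. Beyond the last side, the same holds for every firm that has moved, and some firm moved on entry. In these last two cases a correct step raises $q_i$, respectively $Q$, only if it is $\uparrow\uparrow$ after an opposite step. The next step, if correct, undoes the rise.

The path therefore oversteps no side by more than $(4M+4)\delta$, and margins stay positive. As at the end of the proof of Theorem 1, $\mu(\Omega)=1$. It remains to show that no firm is ever free in $\Omega$, for then the bounds of Step 5 apply.

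Let $j=0$ if no parallel step on the diagonal has a tie, and $j=1$ otherwise. On the line $q_2-q_1=j\delta$, the signals of each parallel step are nonzero and agree in sign. For $j=0$ this follows from symmetry. For $j=1$ it follows from (2), since each such step lies coordinatewise above or below the tied diagonal step. So a process moving along this line stays on it.

Suppose now that a correct path from $S\cap\Omega$ makes a firm free, say firm 1. By Step 5, this first happens within $O(\delta)$ of $\mathbf q^c$, where $H_2>0$. Let firm 1 rest while firm 2 climbs, until $q_2-q_1-j\delta$ is a positive multiple of $2\delta$. Then let firm 1 copy firm 2.

Where $q_1<q_2$, parallel steps in $T$ have $\sigma_1>\sigma_2$. So $\downarrow\uparrow$ is never called for, and we may resolve every tie as $\uparrow\downarrow$, which is followed by $\uparrow\uparrow$. Then $q_2-q_1$ never rises and never passes $j\delta$, so it is eventually constant. From then on there are no ties. The process is deterministic and never returns to the state with a free firm, which is impossible in an absorbing set. ■

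### 3.2 Asymmetric firms

**Proposition 2** *There are a duopoly satisfying the assumptions of Section 2 and a sequence of grid sizes tending to zero along which the process converges to no collusive outcome.*

**Proof.** Let $p(Q)=\max\{46-Q,0\}$, and choose positive, continuously differentiable marginal costs as follows.

- $C_1'$ increases strictly on $[0,3/2]$, with $C_1'(1)=25$, and equals 26 from $3/2$ on.
- $C_2'$ equals 1 on $[0,39/2]$ and then increases strictly, with $C_2'(20)=25$.

Both monopoly prices exceed 26, so the assumptions hold. Near $\mathbf q^c=(15/8,115/8)$,
$$F_1=20-3q_1-q_2,\qquad F_2=45-q_1-3q_2.$$
Take $\delta=1/n$ with $n\equiv1\pmod 8$. At the grid point $\mathbf w=(1,20)$ both margins vanish. The four opposite steps between $\mathbf w$ and $\mathbf w\pm(\delta,-\delta)$ form an absorbing set $W$.

Suppose the process converges to a collusive outcome. Both margins are positive there. Indeed, a producing firm with a nonpositive margin could profitably contract without harming its rival, and if one firm is idle the other must produce its monopoly output. So for large $n$, Step 4 shows that any absorbing set $A$ in the support of $\mu$ meets $S$. The limit is therefore $\mathbf q^c$.

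No firm is ever free in $A$, since it could rest while the other climbed a distance independent of $\delta$. Thus $A$ is a deterministic cycle.

At grid points near $\mathbf q^c$, the numbers $U_i=F_i/\delta$ are integers with $U_2-3U_1\equiv1\pmod 8$. The parallel steps just above and just below such a point have signals $\delta(U_i-2)$ and $\delta(U_i+2)$, respectively. The odd number $D=U_1-U_2$ is unchanged by parallel steps. A correct opposite step in $A$ requires $|D|\ge3$ and replaces $|D|$ by the smaller number $\bigl||D|-4\bigr|$.

So the cycle $A$ has only parallel steps, and it runs back and forth through a point with $|U_1|,|U_2|<2$. By the congruence, $(U_1,U_2)=(0,1)$ at that point.

There, one mistake produces $\downarrow\uparrow$ and leads to $(U_1,U_2)=(2,-1)$. The ensuing $\uparrow\uparrow$ gives firm 1 a tie. Let it rest. Firm 2, whose marginal profit $45-q_1-2q_2$ is positive, steps down once and then climbs until $Q=21$. Now let firm 1 move down. At the price 25, the steps $\downarrow\uparrow$ continue into $W$.

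We finish with the familiar one-mistake argument (cf. Samuelson, 1994). A path with one mistake leads from a state $x\in A$ into $W$, and leaving $W$ requires a mistake. Under $\mu_\varepsilon$, entries and exits are equally likely. Hence $c\varepsilon\mu_\varepsilon(x)\le2\varepsilon\mu_\varepsilon(W)$ for some $c>0$ and all small $\varepsilon$. So $\mu(W)>0$, although $W$ is far from $\mathbf q^c$. This is a contradiction. ■

## 4 Conclusion

Collusion through trial & error in a duopoly follows from two sign rules and a count of mistakes. The argument covers all of HNO's demand and cost functions, for all but countably many small grid sizes. For symmetric firms the result extends to the remaining small grid sizes, while for asymmetric firms it can fail there.

The proof relies on there being only one output difference to control. It does not address markets with more firms, which HNO (1998) study by simulation.

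[^1]: This is the definition in HNO's first footnote. They also describe the frontier by maximizers of weighted sums of profits, and check first-order conditions. That description is too narrow: with linear demand and unequal constant marginal costs, no nonzero weighted sum has an interior maximum. Efficiency is therefore proved directly here.
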